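# The Sharp Small-Gain Threshold for Sum-of-Squares Sub-Barrier Certificates of Large-Scale Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when sub-barrier certificates computed by the sum-of-squares (SOS) program of Anand, Lavaei and Zamani give safety guarantees that do not depend on the size of a stochastic network. We assume a linear decay rate, polynomial input gains of degree at most $d$, at most $\Delta\ge2$ neighbors per subsystem, and a small-gain condition with linear scalings and gain $\theta\le1$. For $d\ge3$, the usual requirement $\theta<1$ is insufficient. The exact threshold is $\theta^*=1/(\Delta\Lambda)$, where $\Lambda$ is the largest fraction of its energy on $[0,1]$ that a polynomial of degree less than $\lceil d/2\rceil$ can place in $[0,1/\Delta]$. It tends to $\lceil d/2\rceil^{-2}$ as $\Delta$ grows. Up to the threshold, a weighted sum of the local certificates bounds the risk for every network size. Above it, we construct polynomial networks in which all subsystems become unsafe with probability tending to one, while the bound predicted by the small-gain condition tends to zero. If the initial and drift constants are at most $\varepsilon$ times the unsafe level, the horizon that can be guaranteed for a given subsystem has order $1/\varepsilon$ below the threshold, $1/\sqrt\varepsilon$ at it, and $\log(1/\varepsilon)$ above it. Finally, for prescribed gains common to all subsystems and unrestricted $\Delta$, the size-independent bound holds exactly when a convex function separates the normalized gains.

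## 1. Introduction

Barrier certificates bound the probability that a stochastic system reaches an unsafe region, without discretizing its state set [Kus67, PJP07]. Searching for them is expensive in high dimensions. For large networks, one therefore computes a sub-barrier certificate for each subsystem and combines the results.

Anand, Lavaei and Zamani [ALZ21] combine such certificates under the max-type small-gain condition of deterministic stability theory [DRW07]. They compute the certificates by an SOS program with polynomial gains. Their approach is attractive because the gains may be nonlinear and the resulting probability bound does not involve the number of subsystems.

However, the proof of their composition result [ALZ21, Theorem 4.4] bounds the expectation of a maximum by the maximum of the expectations, which is not valid. This does not settle whether the computed guarantees are correct, because the SOS program proves more than that theorem assumes. To obtain polynomial constraints, it replaces the largest squared internal input by the *mean* square. We ask exactly how much safety this stronger inequality provides.

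The answer is governed by the degree of the gains. We prove a sharp Jensen-type inequality for increasing polynomials (Theorem 4.2), which gives a valid composition rule up to an explicit threshold $\theta^*$ (Theorem 5.1). The threshold equals $1$ for linear and quadratic gains. For cubic gains it is $4-2\sqrt3$ with two neighbors, and it decreases to $1/4$ with many neighbors.

No composition rule can raise this threshold. Above it, there are networks whose certificates solve the SOS program and which are unsafe with probability close to one (Theorem 6.2). We also find the longest horizon that can be guaranteed in each regime (Theorem 6.3), and the exact condition on a prescribed pair of gains (Theorem 7.1).

A max-type composition is also proposed for switched systems in [NSZ20a]. Sum-type conditions are used in [NSZ20b], where the gains must admit a comparison through a constant matrix, and dissipativity-type conditions are used in [ALZ21b]. In comparison, we derive a matrix inequality from polynomial gains and prove that the resulting loss is unavoidable. The step from a gain matrix to a weighted sum of certificates is standard.

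The concentration problem that defines $\theta^*$ is studied by Gilbert and Slepian [GS77]. Its limiting form, which compares the peak and the mean of a nonnegative polynomial, goes back to Lukács [Luk18]. To our knowledge, Theorem 4.2 and the connection with small-gain conditions are new. Our examples use the idea of the contact process [Har74] and von Neumann's idea of carrying a signal on a bundle of unreliable components [vN56]. Separation of two functions by a convex one is studied in [BMN94].

## 2. Interconnected Discrete-Time Stochastic Systems

### 2.1. Notations

We write $|\cdot|$ for the Euclidean norm and for cardinality. Inequalities between vectors or functions are understood pointwise. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $\mathbb R_{\ge0}$ that vanish at zero. We denote by $\mathcal M_d$ the polynomials of degree at most $d$ in $\mathcal K_\infty$, and put $m:=\lceil d/2\rceil$. Constants in asymptotic notation may depend on all fixed parameters, but not on $\varepsilon$.

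### 2.2. Interconnected Systems

We take each subsystem in closed loop with its local controller.

**Definition 2.1.** A *network* consists of subsystems
$$x_i(t+1)=f_i(x_i(t),w_i(t),\varsigma_i(t)),\qquad y_i(t)=h_i(x_i(t)),\qquad i=1,\dots,N,$$
with Borel state sets $X_i$ and measurable maps $f_i,h_i$. The vectors $(\varsigma_1(t),\dots,\varsigma_N(t))$ are i.i.d. in time. Subsystem $i$ *reads* a set $\mathcal N_i$ of other subsystems, called its neighbors. Its internal input $w_i\in W_i\subseteq\mathbb R^{p_i}$ consists of one nonempty subvector of $y_j$ for each $j\in\mathcal N_i$.

Since $p_i\ge|\mathcal N_i|$, the mean square input satisfies
$$u_i:=\frac{|w_i|^2}{p_i}\le\frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i}|y_j|^2. \tag{2.1}$$
We put $u_i=0$ if $\mathcal N_i=\emptyset$. Our upper bounds allow dependence between the noises of different subsystems. In all our examples, these noises are independent.

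**Remark 2.2.** Several subsystems may read the same output component, as in the room temperature example of [ALZ21]. Section 4 of that paper lists in $y_i$ both the state and a separate block for every reader. We call this special case *stacked outputs* and return to it in Theorem 6.3.

## 3. Sub-Barrier Certificates with Polynomial Gains

The SOS program of [ALZ21, Lemma 8.1] certifies the following inequalities when its decay function is linear, as suggested in Remark 8.3 there.

**Definition 3.1.** Let $X_{0_i},X_{u_i}\subseteq X_i$ be initial and unsafe sets. Measurable functions $B_i:X_i\to\mathbb R_{\ge0}$ are *sub-barrier certificates* with gains $\alpha_i,\rho_i\in\mathcal K_\infty$ and constants $\kappa\in[0,1)$, $\eta,c\ge0$, $\beta>0$ if
$$B_i\ge\alpha_i(|h_i|^2)\text{ on }X_i,\qquad B_i\le\eta\text{ on }X_{0_i},\qquad B_i\ge\beta\text{ on }X_{u_i},$$
and, for all $x_i\in X_i$ and $w_i\in W_i$,
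$$\mathbb E\,B_i(f_i(x_i,w_i,\varsigma_i))\le\kappa B_i(x_i)+\rho_i(u_i)+c. \tag{3.1}$$

**Assumption 1.** For given $d\ge1$, $\Delta\ge2$ and $\theta\in(0,1]$, every subsystem satisfies $\rho_i\in\mathcal M_d$, $|\mathcal N_i|\le\Delta$, and
$$\rho_i\le\theta(1-\kappa)\alpha_j,\qquad j\in\mathcal N_i. \tag{3.2}$$

**Remark 3.2.** With linear auxiliary functions, [ALZ21, Lemma 8.1] converts (3.1) to a max form. The new input gain is $C\rho_i/(1-\kappa)$, for any chosen $C>1$, and the new drift constant is a fixed multiple of $c$. Thus (3.2), with some $\theta<1$ and for all $i\ne j$, is the small-gain condition of that paper with identity scalings $\varrho_i$. Both of its case studies use these scalings. Other linear scalings can be absorbed into the $B_i$. We do not treat nonlinear scalings.

For an initial state in $X_0:=\prod_iX_{0_i}$, and with $X_u:=\prod_iX_{u_i}$, define
$$P_{\rm all}(T):=\mathbb P\{x(t)\in X_u\text{ for some }t\le T\},\qquad P_i(T):=\mathbb P\{x_i(t)\in X_{u_i}\text{ for some }t\le T\}.$$
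Under the small-gain condition just described, Theorems 3.4 and 4.4 of [ALZ21] would bound $P_{\rm all}(T)$ by a multiple of $(\eta+cT)/\beta$, uniformly in $N$.

**Problem 3.3.** Given $d$ and $\Delta$, find the largest $\theta$ for which such a bound holds.

## 4. A Jensen-Type Inequality for Increasing Polynomials

For $\lambda\in(0,1]$ and $r\ge1$, define
$$\Lambda_m(\lambda):=\max_{q\ne0,\ \deg q<m}\frac{\int_0^\lambda q^2}{\int_0^1q^2},\qquad \varphi(r):=\frac1{\Lambda_m(1/r)}, \tag{4.1}$$
where $q$ ranges over real polynomials. Equivalently, $\Lambda_m(\lambda)$ is the largest eigenvalue of the matrix $\big(\int_0^\lambda L_kL_l\big)_{0\le k,l<m}$, where the $L_k$ are the orthonormal Legendre polynomials on $[0,1]$. The threshold is
$$\theta^*=\theta^*(d,\Delta):=\frac1{\Delta\,\Lambda_m(1/\Delta)}=\frac{\varphi(\Delta)}{\Delta}. \tag{4.2}$$

**Lemma 4.1.** *Let $\lambda\in(0,1)$.*

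1. *The maximum in (4.1) is attained by a polynomial all of whose zeros lie in $[\lambda,1]$.*
2. *Every $\alpha\in\mathcal M_d$ satisfies $\alpha(\lambda)\le\Lambda_m(\lambda)\alpha(1)$.*
3. *The function $\varphi(r)/r$ is nonincreasing on $[1,\infty)$, and $(\varphi(r)-1)/(r-1)$ is nondecreasing on $(1,\infty)$. Both tend to $1/m^2$ as $r\to\infty$.*

In particular, $\theta^*$ is nonincreasing in $\Delta$, and
$$\max\Big\{\frac1\Delta,\frac1{m^2}\Big\}\le\theta^*\le\frac1\Delta+\Big(1-\frac1\Delta\Big)\frac1{m^2}. \tag{4.3}$$
Hence $\theta^*=1$ for $d\le2$, whereas $\theta^*\le5/8$ for $d\ge3$ and $\Delta\ge2$.

**Theorem 4.2.** *For all $\alpha\in\mathcal M_d$, $\Delta\ge1$ and $s_1,\dots,s_\Delta\ge0$,*
$$\theta^*(d,\Delta)\;\alpha\Big(\frac1\Delta\sum_js_j\Big)\le\frac1\Delta\sum_j\alpha(s_j).$$
*Equality holds for $(s_j)=(1,0,\dots,0)$ and $\alpha(s)=\int_0^sq^2$, where $q$ attains $\Lambda_m(1/\Delta)$.*

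These results and all later ones are proved in the Appendix.

## 5. Compositional Construction of Barrier Certificates

Put
$$\tau:=\theta/\theta^*,\qquad R:=\kappa+(1-\kappa)\tau.$$

**Theorem 5.1.** *Consider a network of any size with sub-barrier certificates satisfying Assumption 1.*

1. *If $\tau\le1$, some convex combination $V=\sum_i\mu_iB_i$ satisfies $V\le\eta$ on $X_0$, $V\ge\beta$ on $X_u$, and $\mathbb E[V(x(t+1))\mid x(t)]\le RV(x(t))+c$. Consequently,*
$$P_{\rm all}(T)\le\frac{\eta+cT}{\beta}. \tag{5.1}$$
2. *If $\tau<1$, then $P_i(T)\le\dfrac{\eta+cT}{(1-\tau)\beta}$ for every $i$.*
3. *If $\tau\ge1$, then $P_i(T)\le(T+1)R^T\,\dfrac{\eta+cT}{\beta}$ for every $i$.*

**Remark 5.2.** For $R<R'<1$, we have $RV+c\le\max\{R'V,\,cR'/(R'-R)\}$. So if $\theta<\theta^*$ and $\eta<\beta$, then $V$ is a control barrier certificate in the sense of [ALZ21, Definition 3.1]. It can replace the maximum of the $B_i$ in the reachability tasks of that paper.

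## 6. Tightness of the Threshold

Fix $d,\Delta,\kappa,\theta$. Take $q$ from Lemma 4.1(1) for $\lambda=1/\Delta$, normalized by $\int_0^1q^2=1$, and set
$$\alpha(s):=\int_0^sq^2,\qquad\rho:=\theta(1-\kappa)\alpha,\qquad B(x):=\alpha(x^2),\qquad\gamma:=\rho(1/\Delta)=\frac{(1-\kappa)\tau}{\Delta}.$$
Then $\alpha\in\mathcal M_d$, $\kappa+\gamma\le1$ and $\kappa+\Delta\gamma=R$.

These quantities explain the threshold. A subsystem at $x=1$ has certificate value $1$. Inequality (3.1) lets it stay there with probability $\kappa$. It also lets each of $\Delta$ readers jump to $1$ with probability $\gamma$. Rare excitations can therefore multiply by the factor $R$ in each step.

We realize this behavior with polynomial dynamics. Let $x\in[0,1]$, $y=x$, $w\in[0,1]^\Delta$ and $\bar w:=\frac1\Delta\sum_jw_j$. Define
$$f(x,w,\varsigma):=z+\delta(1-z)\bar w,\qquad z:=\varsigma^1x+\varsigma^2\Big(1-\prod_{j=1}^\Delta(1-w_j^M)\Big)+\varsigma^3. \tag{6.1}$$
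The noise $\varsigma=(\varsigma^1,\varsigma^2,\varsigma^3)$ equals the three standard unit vectors with probabilities $\zeta\kappa$, $\zeta\gamma$ and $\varepsilon$, respectively, and is zero otherwise.

**Lemma 6.1.** *For every $\zeta\in(0,1)$ there are an integer $M\ge1$ and constants $\delta,\zeta'\in(0,1)$ such that, for all $\varepsilon\in(0,1-\zeta]$, $x\in[0,1]$ and $w\in[0,1]^\Delta$,*
$$\mathbb E\,B(f(x,w,\varsigma))\le\kappa B(x)+\zeta'\rho(|w|^2/\Delta)+\varepsilon.$$

**Theorem 6.2.** *Let $d\ge3$, $\Delta\ge2$, $\kappa\in[0,1)$ and $\theta^*<\theta<1$. There is a fixed polynomial $f$ of the form (6.1) with the following property. For every sufficiently small $\varepsilon>0$, there is a strongly connected network of $\varepsilon^{-O(1)}$ identical subsystems with dynamics $f$, outputs $y_i=x_i$ and independent noises. It has certificates satisfying Assumption 1 and, for some horizon $T$,*
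$$\eta=c=\varepsilon,\qquad\beta\ge(\log(1/\varepsilon))^{-O(1)},\qquad T=O(\log(1/\varepsilon)),\qquad P_{\rm all}(T)\ge1-\varepsilon.$$
*If $\kappa>0$, these certificates solve the SOS program of [ALZ21, Lemma 8.1] with $h_i(x_i)=x_i$ and constants $(2\eta,\beta/2,2c)$. The network then satisfies the hypotheses of [ALZ21, Theorem 4.4].*

Here $(\eta+cT)/\beta\to0$ while $P_{\rm all}(T)\to1$. Together with (5.1), this shows that $\theta^*$ solves Problem 3.3. By (4.3), the answer is $\lceil d/2\rceil^{-2}$ when the number of neighbors is unrestricted.

We next determine what can still be guaranteed. Let $H(\varepsilon)$ be the largest $T$ such that $P_i(T)\le1/2$ for every network satisfying Assumption 1 with $\eta,c\le\varepsilon\beta$, every subsystem $i$, and every initial state in $X_0$.

**Theorem 6.3.** *Fix $d\ge1$, $\Delta\ge2$, $\kappa\in[0,1)$ and $\theta\in(0,1]$. As $\varepsilon\to0$,*
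$$H(\varepsilon)=\begin{cases}\Theta(1/\varepsilon),&\theta<\theta^*,\\[2pt] \Theta(1/\sqrt\varepsilon),&\theta=\theta^*,\\[2pt] (1+o(1))\,\dfrac{\log(1/\varepsilon)}{\log R},&\theta>\theta^*.\end{cases}$$
*The same holds if the networks are required to have polynomial dynamics, independent noises and stacked outputs.*

## 7. The Exact Condition for Prescribed Gains

The threshold $\theta^*$ describes the worst gains of a given degree. We now fix the gains and allow any number of neighbors. Let $\check\alpha$ denote the greatest convex minorant of $\alpha$ on $\mathbb R_{\ge0}$.

**Theorem 7.1.** *Fix $\alpha,\rho\in\mathcal K_\infty$ and $\kappa\in[0,1)$. The bound (5.1) holds for all networks of Definition 2.1 having certificates with $\alpha_i=\alpha$ and $\rho_i=\rho$ if and only if*
$$\rho\le(1-\kappa)\check\alpha. \tag{7.1}$$
*If (7.1) fails, there is $\beta>0$ with the following property. For every sufficiently small $\varepsilon>0$, some such network with independent noises, $\eta=0$ and $c=\varepsilon$ has $P_{\rm all}(T)\ge1-\varepsilon$ for some $T=O(\log(1/\varepsilon))$.*

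The networks in this converse have measurable dynamics, which need not be polynomial, and their outputs are not stacked.

**Remark 7.2.** If the $\rho_i$ are convex, Jensen's inequality replaces Theorem 4.2, and Theorem 5.1 holds with $\tau=\theta$. Convexity on $\mathbb R_{\ge0}$ is a univariate SOS constraint that can be added to the program. Theorem 7.1 shows that, for common gains and unrestricted interconnections, some convex function between $\rho/(1-\kappa)$ and $\alpha$ is also necessary.

## 8. Case Studies

### 8.1. Linear and Quadratic Gains

For $d\le2$ we have $\theta^*=1$, so no margin is lost. The room temperature and Kuramoto networks of [ALZ21] are treated there with linear gains. Certificates of that kind can be composed under the original small-gain condition by using the weighted sum of Theorem 5.1.

### 8.2. Cubic and Quartic Gains

For $m=2$, take $L_0=1$ and $L_1(t)=\sqrt3(1-2t)$. With $\lambda=1/\Delta$, the eigenvalue problem gives
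$$\frac1{\theta^*}=2-3\lambda+2\lambda^2+2(1-\lambda)\sqrt{1-\lambda+\lambda^2}.$$

| $\Delta$ | 2 | 3 | 4 | 10 | 99 | $\infty$ |
|---|---|---|---|---|---|---|
| $\theta^*$ | 0.536 | 0.417 | 0.367 | 0.291 | 0.254 | 0.25 |

For $\Delta=2$, the threshold is $4-2\sqrt3$, and the extremal gain is
$$\alpha(s)=(2+\sqrt3)s-(3+\sqrt3)s^2+2s^3.$$
With $\kappa=1/2$ and $\theta=0.9$, the usual small-gain condition holds with room to spare. Nevertheless, $R\approx1.34$, and the guaranteed horizon is asymptotically only about $3.42\ln(1/\varepsilon)$.

## 9. Discussion

For linear decay rates and linear scalings, we found the exact range of gains in which SOS sub-barrier certificates compose independently of the network size. A weighted sum covers this entire range. Beyond it, the obstruction is the behavior of the system itself, so a different global certificate cannot remove it.

These are worst-case results. A particular graph, such as a ring, or a particular noise model, such as additive Gaussian noise, may tolerate larger gains. We have not determined those thresholds or the one for nonlinear scalings.

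## 10. Appendix

### Proof (Lemma 4.1)

(1) Choose a maximizer $q$ with the fewest non-real zeros. If $q=((t-a)^2+b^2)q_1$ with $b\ne0$, then
$$q^2=\big[((t-a)^2-b^2)q_1\big]^2+\big[2b(t-a)q_1\big]^2.$$
Both bracketed polynomials have degree less than $m$ and fewer non-real zeros, and at least one of them is a maximizer. This is a contradiction, so all zeros of $q$ are real.

Let $v$ be an affine coordinate that maps $[\lambda,1]$ onto $[-1,1]$. Suppose that $q$ has a factor $v-v_0$ with $|v_0|>1$, and replace it by $v_0v-1$. Since
$$(v_0v-1)^2-(v-v_0)^2=(v_0^2-1)(v^2-1),$$
this strictly increases $\int_0^\lambda q^2$ and strictly decreases $\int_\lambda^1q^2$. That contradicts maximality.

(2) A polynomial that is nonnegative on $\mathbb R_{\ge0}$ is a sum of terms $q^2$ and $tq^2$ [PS76, Part VI]. Apply this to $\alpha'$. Leading coefficients cannot cancel and $\deg\alpha'\le2m-1$, so every such $q$ has degree less than $m$. Writing $\Lambda=\Lambda_m(\lambda)$, we have
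$$(1-\Lambda)\int_0^\lambda q^2\le\Lambda\int_\lambda^1q^2.$$
The same inequality holds for $tq^2$, because $t\le\lambda$ in the left integral and $t\ge\lambda$ in the right one. Summing over the terms proves the claim.

(3) For $q$ as in (1), $q^2$ is nonincreasing on $(-\infty,\lambda]$. For $\lambda'<\lambda$, its mean on $[0,\lambda']$ is therefore at least its mean on $[0,\lambda]$. Thus $\Lambda_m(\lambda')/\lambda'\ge\Lambda_m(\lambda)/\lambda$. This also holds for $\lambda=1$, by taking $q=1$. So $\varphi(r)/r$ is nonincreasing.

An affine change of variable gives
$$\frac{\varphi(r)-1}{r-1}=\min_{q\neq0,\ \deg q<m}\frac{\int_0^1q^2}{\ell^{-1}\int_{-\ell}^0q^2},\qquad\ell=\frac1{r-1}.$$
By (1), some minimizer has all its zeros in $[0,1]$. For this polynomial, the denominator does not decrease when $\ell$ increases. Hence the minimum is nonincreasing in $\ell$, and so nondecreasing in $r$.

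Finally, $L_k^2\le2k+1$ on $[0,1]$, with equality at $0$. Taking the trace gives $\Lambda_m(\lambda)\le m^2\lambda$. The polynomial $q=\sum_{k<m}L_k(0)L_k$ satisfies $q(0)^2=m^2\int_0^1q^2$. Therefore $\Lambda_m(\lambda)/\lambda\to m^2$ as $\lambda\to0$, which gives both limits. ∎

### Proof (Theorem 4.2)

We have $1\le\varphi(\Delta)\le\Delta$, so the claim is immediate if all $s_j$ are equal. Otherwise, rescale the argument and the values of $\alpha$ so that $\sum_js_j=\Delta$ and $\alpha(1)=1$. We must show that $\sum_j\alpha(s_j)\ge\varphi(\Delta)$. Put
$$\mu:=\frac{\varphi(\Delta)}\Delta,\qquad\mu':=\frac{\varphi(\Delta)-1}{\Delta-1},\qquad\text{so that}\quad0\le\mu'\le\mu\le1.$$

Among the points $s_j<1$, let $a$ maximize the slope $\sigma:=(1-\alpha(a))/(1-a)$. Set $z_j:=1+\sigma(s_j-1)$. Then $\sum_jz_j=\Delta$.

If $s_j\le1$, the choice of $a$ gives $\alpha(s_j)\ge\max\{z_j,0\}$. Hence
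$$\alpha(s_j)\ge\mu z_j\quad\text{and}\quad\alpha(s_j)\ge\mu'z_j. \tag{10.1}$$

If $s_j>1$, put $r_j:=(s_j-a)/(1-a)>1$, so that $z_j=\alpha(a)+(1-\alpha(a))r_j>0$. The polynomial $t\mapsto\alpha(a+t(s_j-a))-\alpha(a)$ belongs to $\mathcal M_d$. Lemma 4.1(2) with $\lambda=1/r_j$ gives
$$\alpha(s_j)\ge\alpha(a)+(1-\alpha(a))\varphi(r_j).$$
We now apply Lemma 4.1(3). If $r_j\le\Delta$, then $\varphi(r_j)\ge\mu r_j$, and (10.1) holds again. If $r_j>\Delta$, then $\varphi(r_j)\ge1+\mu'(r_j-1)$, and hence
$$\alpha(s_j)\ge1-\mu'+\mu'z_j. \tag{10.2}$$

If no index has $r_j>\Delta$, summing the first inequality in (10.1) gives $\sum_j\alpha(s_j)\ge\mu\Delta=\varphi(\Delta)$. Otherwise, use (10.2) for those indices and the second inequality in (10.1) for the others. This gives $\sum_j\alpha(s_j)\ge1-\mu'+\mu'\Delta=\varphi(\Delta)$.

The equality case follows from (4.1) and $2m-1\le d$. ∎

### Proof (Theorem 5.1)

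Suppose that $\mathcal N_i\ne\emptyset$. By (2.1), Theorem 4.2, the monotonicity of $\theta^*$ in $\Delta$, and (3.2),
$$\rho_i(u_i)\le\frac1{\theta^*|\mathcal N_i|}\sum_{j\in\mathcal N_i}\rho_i(|y_j|^2)\le\frac{(1-\kappa)\tau}{|\mathcal N_i|}\sum_{j\in\mathcal N_i}B_j(x_j). \tag{10.3}$$
Thus the vector $b(t):=(B_i(x_i(t)))_i$ satisfies
$$\mathbb E[b(t+1)\mid x(t)]\le Gb(t)+c\mathbf 1,\qquad G:=\kappa I+(1-\kappa)Q,$$
where $Q\ge0$ has row sums at most $\tau$. The row sums of $G$ are at most $R$.

(1) By the Perron–Frobenius theorem, there is a probability vector $\mu$ with $\mu^\top G\le R\mu^\top$. This gives the stated properties of $V$. Since $R\le1$, the process $V(x(t))+c(T-t)$, $t\le T$, is a nonnegative supermartingale. The probability that it reaches $\beta$ is at most its initial value divided by $\beta$, which proves (5.1).

(2) Let $\mu^\top$ be the $i$th row of $\sum_{k\ge0}Q^k$. Then $\mu_i\ge1$, $\mu^\top\mathbf 1\le1/(1-\tau)$ and $\mu^\top G\le\mu^\top$. Apply the same maximal inequality to $\mu^\top b(t)+c(T-t)/(1-\tau)$.

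(3) Induction gives $\mathbb E\,b_i(t)\le R^t(\eta+ct)$. Apply Markov's inequality and sum over $t\le T$. ∎

### Proof (Lemma 6.1)

Since $q(0)\ne0$, there are $a_0,a_1>0$ with $\alpha(s)\ge a_0s$ and $\alpha'(s)\le a_1$ on $[0,1]$. Put $\delta_1:=a_1\delta/a_0$. Choose $\delta\in(0,1)$ so small that
$$\zeta':=(1+\delta_1)^2\zeta+\frac{2\delta_1}{\theta(1-\kappa)}<1.$$
Write $u:=|w|^2/\Delta$, $\Lambda:=\alpha(1/\Delta)\le1$ and $g(w):=1-\prod_j(1-w_j^M)$.

We first choose $M$ so that
$$B(g(w))\le(1+\delta_1)\alpha(u)/\Lambda. \tag{10.4}$$
Take $v_0\in(0,1)$ with $(1+\delta_1)\alpha(v_0^2/\Delta)\ge\Lambda$, and then $M$ with $a_1\Delta^3v_0^{2M-2}\le a_0$. Let $v:=\max_jw_j$, so that $u\ge v^2/\Delta$. If $v\ge v_0$, the right side of (10.4) is at least $1$, and the inequality holds. If $v<v_0$, then $g(w)\le\Delta v^M$, and
$$B(g(w))\le a_1\Delta^2v^{2M}\le a_0v^2/\Delta\le\alpha(u).$$
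This proves (10.4).

Next, $0\le z\le f\le1$ and $\bar w^2\le u$. Hence $f^2-z^2\le2\delta z\bar w+\delta^2\bar w^2\le\delta(z^2+2u)$, and so
$$B(f)\le(1+\delta_1)B(z)+2\delta_1\alpha(u).$$
Use this when $\varsigma^3=0$, and use $B(f)=1$ when $\varsigma^3=1$. We obtain
$$\mathbb E\,B(f)\le(1+\delta_1)\zeta\big[\kappa B(x)+\gamma B(g(w))\big]+2\delta_1\alpha(u)+\varepsilon.$$
The claim follows from (10.4), $\gamma=\theta(1-\kappa)\Lambda$ and $(1+\delta_1)\zeta<1$. ∎

### The network used in Theorems 6.2 and 6.3

Given $T\ge1$, place copies of (6.1) with independent noises on the wrapped butterfly graph. Its nodes are the pairs $(l,v)$, where $l\in\mathbb Z_{T+1}$ and $v\in\{1,\dots,\Delta\}^{\mathbb Z_{T+1}}$. Node $(l,v)$ reads the $\Delta$ nodes $(l+1,v')$ for which $v'$ agrees with $v$ outside coordinate $l$.

This graph is strongly connected and has $N=(T+1)\Delta^{T+1}$ nodes. Distinct walks of length at most $T$ from a given node end at distinct nodes. Each node is thus the root of a $\Delta$-ary tree of depth $T$. Take $X_{0_i}=\{x\in[0,1]:B(x)\le\varepsilon\}$. By Lemma 6.1, Definition 3.1 and Assumption 1 hold with $\eta=c=\varepsilon$ and $\beta=\min_{X_{u_i}}B$, for the unsafe sets chosen below.

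Define Boolean variables by $\xi_i(0)=0$ and
$$\xi_i(t+1)=\varsigma_i^1(t)\xi_i(t)+\varsigma_i^2(t)\chi_i(t)+\varsigma_i^3(t),\qquad\chi_i(t):=\max_{j\in\mathcal N_i}\xi_j(t). \tag{10.5}$$
By induction, $\xi_i(t)=1$ implies $x_i(t)=1$, whatever the initial state.

The variable $\xi_i(t)$ depends only on noises at depth less than $t$ in the tree of $i$. Hence the histories of the neighbors of $i$ up to time $T-1$ are independent of each other and of the noise of $i$. The law of $(\xi_i(t))_{t\le T}$ does not depend on $i$. For $t<T$, the probability $\pi_t:=\mathbb P\{\xi_i(t)=1\}$ therefore satisfies
$$\pi_{t+1}=\zeta\kappa\pi_t+\zeta\gamma\big(1-(1-\pi_t)^\Delta\big)+\varepsilon.$$
The right side is increasing in $\pi_t$. Since $\Delta\pi(1-\Delta\pi)\le1-(1-\pi)^\Delta\le\Delta\pi$, we get
$$\zeta R\,\pi_t(1-\Delta\pi_t)+\varepsilon\le\pi_{t+1}\le\zeta R\,\pi_t+\varepsilon. \tag{10.6}$$

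Suppose now that $R>1$, and fix $R_1\in(1,R)$. Choose $\zeta<1$ and $\pi_*>0$ with $\zeta R(1-\Delta\pi_*)\ge R_1$. Then $\pi_1=\varepsilon$ and $\pi_{t+1}\ge R_1\min\{\pi_t,\pi_*\}$. Put
$$t_0:=1+\Big\lceil\frac{\log(1/\varepsilon)}{\log R_1}\Big\rceil,\qquad T:=t_0+k,$$
where $k\ge1$. Then $\pi_{t_0}\ge\pi_*$.

The variables $\xi_j(t_0)$ at the $\Delta^k$ nodes of depth $k$ are independent. Moreover, $f\ge\delta\bar w\ge(\delta/\Delta)\max_jw_j$ for every value of the noise. If one of these variables equals $1$, it follows that $x_i(T)\ge(\delta/\Delta)^k$. Taking
$$X_{u_i}=[(\delta/\Delta)^k,1],\qquad\beta=\beta_k:=\alpha\big((\delta/\Delta)^{2k}\big)\ge a_0(\delta/\Delta)^{2k},$$
we conclude that
$$\mathbb P\{x_i(T)\notin X_{u_i}\}\le\exp(-\pi_*\Delta^k). \tag{10.7}$$

### Proof (Theorem 6.2)

Fix $R_1$ and $\zeta$ as above. This fixes $f$. Let $k$ be the least positive integer with $\pi_*\Delta^k\ge t_0^2$. Then $k=O(\log t_0)$, $T=O(t_0)$, $N=e^{O(t_0)}$ and $\beta\ge t_0^{-O(1)}$. Since $t_0=\Theta(\log(1/\varepsilon))$, (10.7) gives
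$$P_{\rm all}(T)\ge1-Ne^{-t_0^2}\ge1-\varepsilon$$
for small $\varepsilon$.

It remains to check the SOS conditions. The polynomial $B$ is univariate and nonnegative on $\mathbb R$, so it is SOS. The first constraint of the program holds because $B(x)-\alpha(x^2)=0$. Add an external input $\nu\in[-1,0]$ that does not enter $f$, and take the zero controller. The three remaining constraints ask for SOS representations of the following polynomials:

- $2\varepsilon-B$ on $X_{0_i}$;
- $B-\beta/2$ on $X_{u_i}$;
- $\kappa B(x)+\rho(|w|^2/\Delta)+2\varepsilon-\mathbb E\,B(f)-\nu$ on $[0,1]^{1+\Delta}\times[-1,0]$.

Each is strictly positive on a box. Describe the box by constraints $g_l\ge0$, with one concave quadratic for each coordinate. Then $\{\sum_lg_l\ge0\}$ is compact. Under this condition, Putinar's theorem [Put93] writes every strictly positive polynomial on the box as $\sigma_0+\sum_l\sigma_lg_l$, with all $\sigma_l$ SOS. These are the required representations.

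Finally, choose $C\in(1,1/\theta)$ in Remark 3.2. All off-diagonal gains of [ALZ21, Assumption 1] then equal $s\mapsto C\theta s$, and the diagonal gains are linear contractions. Identity scalings are therefore admissible, and they are concave. The level condition $\beta/2>2\varepsilon$ holds for small $\varepsilon$. ∎

### Proof (Theorem 6.3)

*Lower bounds on $H$.* Theorem 5.1 bounds $P_i(T)$ by $(T+1)\varepsilon/(1-\tau)$, by $(T+1)^2\varepsilon$, and by $(T+1)^2R^T\varepsilon$ in the three cases. This gives the three lower bounds.

*Upper bound for $\theta<\theta^*$.* Use the butterfly network with $\zeta=1/2$, $X_{u_i}=\{1\}$ and $\beta=1$. The events $\varsigma_i^3(t)=1$ give $P_i(T)\ge1-(1-\varepsilon)^T$. Hence $H(\varepsilon)=O(1/\varepsilon)$.

*Upper bound for $\theta>\theta^*$.* Fix $k$ with $\exp(-\pi_*\Delta^k)<1/2$, and apply (10.7) with $\varepsilon\beta_k$ in place of $\varepsilon$. This gives $H(\varepsilon)\le\log(1/\varepsilon)/\log R_1+O(1)$ for every fixed $R_1\in(1,R)$.

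*Upper bound for $\theta=\theta^*$.* Here $R=1$ and $\gamma=(1-\kappa)/\Delta$. Take $\zeta=1-\sqrt\varepsilon$, $X_{u_i}=\{1\}$ and $\beta=1$. For small $\varepsilon$, (10.6) gives $\pi_t\le\sqrt\varepsilon$, and then
$$\pi_{t+1}\ge\big(1-(\Delta+1)\sqrt\varepsilon\big)\pi_t+\varepsilon.$$
Thus $\pi_t\ge\sqrt\varepsilon/(2(\Delta+1))$ for $t\ge\varepsilon^{-1/2}$. If $T\ge2\varepsilon^{-1/2}$, the sum $Z:=\sum_{t=1}^T\xi_i(t)$ satisfies
$$\mathbb EZ\ge\frac{T\sqrt\varepsilon}{4(\Delta+1)}.$$

To bound its variance, omit the index $i$ and put
$$S:=\max_t\sum_{t<s\le T}|\operatorname{Cov}(\xi(t),\xi(s))|,\qquad D:=\max_t\sum_{t\le s<T}|\operatorname{Cov}(\xi(t),\chi(s))|.$$
For $s,t<T$, the independence of the neighbors gives
$$\operatorname{Cov}(\chi(t),\chi(s))=\mathbb P\{\xi(t)=\xi(s)=0\}^\Delta-\big((1-\pi_t)(1-\pi_s)\big)^\Delta.$$
Its absolute value is at most $\Delta|\operatorname{Cov}(\xi(t),\xi(s))|$.

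Substitute (10.5) for $\xi(t)$ in $D$, and for $\xi(s)$ in $S$. In both cases the newest noise is independent of the other variables involved. Using $\operatorname{Var}\xi(t)\le\sqrt\varepsilon$, we obtain
$$D\le\kappa D+\gamma\Delta S,\qquad S\le\kappa(\sqrt\varepsilon+S)+\gamma D.$$
The first inequality gives $D\le S$. The second then gives $S\le\sqrt\varepsilon/(1-\kappa)+S/\Delta$, so $S\le2\sqrt\varepsilon/(1-\kappa)$. Therefore $\operatorname{Var}Z\le T(\sqrt\varepsilon+2S)\le5T\sqrt\varepsilon/(1-\kappa)$. By Chebyshev's inequality,
$$1-P_i(T)\le\mathbb P\{Z=0\}\le\frac{80(\Delta+1)^2}{(1-\kappa)T\sqrt\varepsilon}.$$
Hence $H(\varepsilon)=O(\varepsilon^{-1/2})$.

*Stacked outputs.* Keep only the tree of depth $T$ rooted at $i$, and set $w=0$ in the dynamics of its leaves. The variables $\xi_j(t)$ at depth at most $T-t$ are unchanged, so the three estimates for $P_i(T)$ remain valid. Every subsystem now has at most one reader.

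For $\omega\in(0,1)$, use $\sqrt{1-\omega^2}\,x_j$ as the state coordinate and $\omega x_j$ as the internal output. Each reader divides its inputs by $\omega$. The stacked output has squared norm at most $x_j^2$, and the mean square input changes from $u$ to $\omega^2u$. On $[0,1]$,
$$\alpha(u)-\alpha(\omega^2u)\le\frac{a_1}{a_0}(1-\omega^2)\alpha(u).$$
For $\omega$ close to $1$, we thus have $\rho(\omega^2u)\ge\zeta'\rho(u)$, and Lemma 6.1 again gives (3.1). ∎

### Proof (Theorem 7.1)

If (7.1) holds, Jensen's inequality for $\check\alpha\le\alpha$ bounds $\rho(u_i)$ by the right side of (10.3) with $\tau=1$. The proof of Theorem 5.1(1) then gives (5.1).

Suppose instead that $\rho(u_0)>(1-\kappa)\check\alpha(u_0)$ for some $u_0>0$. The value $\check\alpha(u_0)$ is the infimum of $\mathbb E\alpha(Y)$ over finitely valued $Y\ge0$ with mean $u_0$. Multiplying a suitable $Y$ by a factor slightly larger than $1$, we obtain
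$$\mathbb EY>u_0,\qquad(1-\kappa)\mathbb E\alpha(Y)<\rho(u_0).$$
Fix $u_1\in(u_0,\mathbb EY)$ and an integer $n\ge2$ with $\frac{n-1}{n+1}u_1\ge u_0$. Put $b_0=0$ and $b_{j+1}=\kappa b_j+\rho(u_0)$. Let $h\ge1$ be the least index with $b_h\ge\mathbb E\alpha(Y)$. If $\kappa=0$, then $h=1$, and we read $\kappa^{h-1}$ as $1$. Put $F:=\alpha^{-1}\circ\rho$, and fix $L\ge1$ with
$$F\Big(\frac{\alpha^{-1}(\kappa^{h-1}L)}{n+1}\Big)\ge(n+1)u_0. \tag{10.8}$$

*Subsystems.* The state of each subsystem includes a clock and a *level* $s\ge0$, both initially zero. Its output is $\sqrt s$ and its certificate is $B=\alpha(s)$. Its mean square input $u$ is therefore the mean level of its neighbors. There are three types.

- A *follower* moves to level $F(u)$.
- A *seed* jumps to $B=L$ in the first step with probability $\varepsilon/L$, and otherwise stays at zero. In later steps, $B$ is multiplied by $\kappa$.
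- A *relay* also has a counter $j\in\{0,\dots,h\}$, initially zero, and its level is $\alpha^{-1}(b_j)$ whenever $j<h$. If $u<u_0$, the counter is reset to zero. Otherwise it increases by one, up to $h$. On reaching $h$, the relay draws its level from the law of $Y$. While the counter stays at $h$, it keeps its level with probability $\kappa$ and redraws it otherwise.

From the step $T-1\to T$ onward, all subsystems act as followers, where $T$ is chosen below. Each of these rules satisfies (3.1) with $c=\varepsilon$.

*Interconnection.* A *cluster* is a group of $K$ relays with the same neighbors. It is *on* when its mean level is at least $u_1$. To a nonempty set $A$ of seeds we associate a cluster $C(A)$ recursively.

- If $|A|\le n$, create $K$ followers that read $A$, and create $n$ clusters. Each cluster reads these followers and the other $n-1$ clusters. Let $C(A)$ be one of the clusters.
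- If $|A|>n$, split $A$ into parts $A_1,\dots,A_n$ whose sizes differ by at most one. Let $C(A)$ read the clusters $C(A\setminus A_l)$, $l=1,\dots,n$.

Apply this to a set $A^*$ of $\lceil(L/\varepsilon)\ln(2/\varepsilon)\rceil$ seeds. Since $|A\setminus A_l|\le(1-\frac1{2n})|A|$, the recursion has depth $J=O(\log(1/\varepsilon))$. Set $T:=(J+1)h+4$.

Finally, add $K$ followers that read $C(A^*)$, and call them *alarms*. Every relay also reads all the alarms. Every seed and every other follower also reads one alarm. Thus each relay reads $n+1$ groups of $K$ subsystems. For each subsystem that is not an alarm, at least a fraction $1/(n+1)$ of its neighbors are alarms.

*Probability estimate.* With probability at least $1-\varepsilon/2$, some seed jumps.

For each cluster and all times $1\le t'\le t<T$, consider the levels that its relays would have at time $t$ if their counters reached $h$ at time $t'$ and stayed there. These levels depend only on the relays' own noises and are i.i.d. copies of $Y$. The number of triples consisting of a cluster, $t'$ and $t$ does not depend on $K$. By the law of large numbers, for large $K$ all the corresponding means are at least $u_1$, with probability at least $1-\varepsilon/2$. The relays of a cluster have equal counters. On this event, a cluster is therefore on at any time before $T$ at which its counters equal $h$.

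Assume both events, and fix a seed that jumps. Let $A$ contain this seed. If $|A|\le n$, then (10.8) makes the inputs of its $n$ clusters at least $u_0$ at times $2,\dots,h+1$. These clusters are on at time $h+2$. They then keep each other on through time $T-1$, because $\frac{n-1}{n+1}u_1\ge u_0$.

If $|A|>n$, the seed belongs to $n-1$ of the sets $A\setminus A_l$. Once their clusters are on and remain so, the same inequality shows that $C(A)$ is on after at most $h$ further steps, and remains so. By induction, $C(A^*)$ is on at times $T-2$ and $T-1$.

The alarms therefore have level at least $F(u_0)$ at times $T-1$ and $T$. At time $T$, every subsystem satisfies
$$B\ge\beta:=\min\Big\{\rho(u_0),\ \rho\Big(\frac{F(u_0)}{n+1}\Big)\Big\}>0.$$
Let $X_{0_i}$ consist of the initial state, and let $X_{u_i}=\{B\ge\beta\}$. Then $\eta=0$ and $P_{\rm all}(T)\ge1-\varepsilon$. Since $\beta$ does not depend on $\varepsilon$ and $\varepsilon T\to0$, the bound (5.1) fails for small $\varepsilon$. ∎
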